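\documentclass[preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Classification and undecidability of constant-coefficient Griffiths inequalities for Gaussian gauge glasses on the Nishimori line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Okuyama and Ohzeki proved two Griffiths inequalities and the convexity of the pressure for gauge glasses with Gaussian disorder on the Nishimori line.
Each of these is a homogeneous linear inequality, with constant coefficients, among derivatives of the pressure.
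We determine all inequalities of this form that hold throughout their class of models, in which the number of spin states and of harmonics is unrestricted and one parameter may control several harmonics.
No such inequality involves derivatives of order three or higher.
At second order, the valid inequalities form exactly the dual of the completely positive semidefinite cone, which describes quantum correlations in Bell experiments.
The answer is unchanged if one considers only local temperatures on a ladder, or only translation-invariant nearest-neighbor models on $\Z^d$ in the thermodynamic limit.
It follows that the known inequalities generate all the others if and only if there are at most four parameters, and we give an explicit new inequality with five.
When the number of parameters is unrestricted, no algorithm decides whether a given inequality holds.
This last statement uses the theorem $\mathrm{MIP}^*=\mathrm{RE}$.
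\end{abstract}
\maketitle

\section{Introduction}

The Griffiths inequalities~\cite{Griffiths,KS} and their extension by Ginibre~\cite{Ginibre} fix the signs of the first and second derivatives of the pressure of a ferromagnet with respect to its couplings.
The Griffiths--Hurst--Sherman (GHS) inequality~\cite{GHS} does the same for certain third derivatives in the Ising model.
Such statements are useful because they do not depend on the lattice or on the values of the couplings.

In spin glasses, a similar structure survives on the Nishimori line~\cite{Nishimori,ON}.
Morita, Nishimori, and Contucci~\cite{MNC} found both Griffiths inequalities for Ising spins with Gaussian disorder, and Kitatani~\cite{Kitatani} treated other distributions.
Okuyama and Ohzeki~\cite{OO} recently extended the Gaussian result to gauge glasses with $U(1)$ or $Z_q$ spins and arbitrary harmonics in the interaction.
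They also proved that the pressure is convex along the Nishimori line and deduced a Gibbs--Bogoliubov inequality, generalizing Ref.~\cite{OO2}.
The underlying derivative formulas have counterparts for the mutual information of Gaussian channels~\cite{GSV,PP,KM}.
Altogether, the gradient of the pressure is non-negative, and its Hessian has non-negative entries and is positive semidefinite.
How many more inequalities of this kind are there?

We answer this question for the class of models of Ref.~\cite{OO} and for all homogeneous linear inequalities with constant coefficients among derivatives of the pressure.
The first Griffiths inequality is the only one of first order, and there is none of order three or higher.
At second order, the Hessians form a dense subset of the closure of the completely positive semidefinite cone, the cone of matrices $(\tr M_rM_s)$ with $M_r$ positive semidefinite.
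The inclusion in this cone follows quickly from the known Hessian formula.
The main work is the converse: we construct translation-invariant nearest-neighbor gauge glasses on $\Z^d$ whose pressure, up to an affine function, approaches $-\frac12\log\det(I+\sum_r t_rM_r)$.

The completely positive semidefinite cone was introduced by Laurent and Piovesan~\cite{LP}.
For $5\times5$ matrices, its closure is known to be smaller than the cone of non-negative positive semidefinite matrices~\cite{FW,LP}.
Its affine sections describe bipartite quantum correlations~\cite{SV,MR}, and optimization over these correlations is undecidable by the theorem $\mathrm{MIP}^*=\mathrm{RE}$~\cite{JNVWY}; see Ref.~\cite{MSZ} for related positivity problems.
Our classification transfers these phenomena to a classical disordered system.
The inequalities of Ref.~\cite{OO} are complete for up to four parameters and incomplete for five, and no algorithmically generated list is complete for all numbers of parameters.
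We are not aware of an earlier classification of inequalities on the Nishimori line, or of an earlier link between them and this cone.

Section~II defines the models and states the results.
Section~III contains the proofs.
Section~IV discusses the scope of the classification and an open problem.

\section{Model and results}
\subsection{Model}
The spin space $\Phi$ is either $U(1)=\R/2\pi\Z$ or its subgroup $Z_q$ of order $q\ge2$.
Let $G$ be a finite graph with a spin $\phi_i\in\Phi$ at each site, and let $\mu$ be the normalized Haar measure on spin configurations.
For a bond $e=\langle ij\rangle$, with an arbitrary fixed orientation, we write $\nabla_e\phi=\phi_i-\phi_j$.
An interaction is labeled by a pair $a=(e,m)$, where the integer $m$ is its harmonic, and finitely many interactions are present.
Put
\begin{align}
v_a(\phi)=\bigl(\cos m\nabla_e\phi,\ \sin m\nabla_e\phi\bigr)\in\R^2,
\qquad u=(1,0).
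\end{align}
On the Nishimori line, the random potential of Ref.~\cite{OO} is
\begin{align}
U=-\sum_a y_a\cdot v_a(\phi),
\qquad y_a=x_au+\sqrt{x_a}\,g_a,
\label{model}
\end{align}
where the $g_a$ are independent standard Gaussian vectors in $\R^2$.
The coupling strength is $x_a=\beta_a^2\sigma_a^2\ge0$, with $\beta_a$ the local inverse temperature and $\sigma_a^2$ the variance of the disorder.
The partition function and the quenched pressure are
\begin{align}
Z=\int e^{-U}d\mu(\phi),\qquad P=\E[\log Z].
\end{align}
Here $\E$ is the average over the $g_a$, and $\langle\cdots\rangle$ will denote the thermal average.

A \emph{family} with $n$ parameters is a choice of couplings
\begin{align}
x_a(t)=x_a^0+\sum_{r=1}^n t_rw_{r,a},
\qquad x_a^0\ge0,\quad w_{r,a}\ge0,\quad t\in(0,\infty)^n.
\label{family}
\end{align}
We write $\partial_r=\partial/\partial t_r$ and $H_{rs}=\partial_r\partial_sP$.
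By Ref.~\cite{OO},
\begin{align}
H_{rs}=\frac12\,\partial_s\sum_{a=(e,m)}w_{r,a}\,\E\bigl[\langle\cos m\nabla_e\phi\rangle\bigr],
\end{align}
so $H$ describes the response of the correlation functions along the Nishimori line.
The two Griffiths inequalities and the convexity theorem of Ref.~\cite{OO} say that every family satisfies
\begin{align}
\partial_rP\ge0,\qquad
\partial_r\partial_sP\ge0,\qquad
\Bigl(\sum_r\xi_r\partial_r\Bigr)^2P\ge0\quad(\xi\in\R^n).
\label{known}
\end{align}

Let $\cD$ be a linear differential operator in $t_1,\dots,t_n$ with constant real coefficients and no term of order zero.
We call the inequality $\cD P\ge0$ \emph{universal} if it holds for every $\Phi$, every finite graph, every family, and every $t$.

\subsection{Examples}
\paragraph{Individual couplings.}
Taking $t_r=x_{a_r}$ and fixing the other couplings gives the derivatives considered in Refs.~\cite{MNC,OO}.

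\paragraph{Local temperatures.}
A family is \emph{local} if there are distinct bonds $e_1,\dots,e_n$ such that $x^0$ vanishes on these bonds and $w_{r,a}$ vanishes unless $a$ belongs to $e_r$.
Then $t_r$ is the squared inverse temperature of the bond $e_r$, and the $w_{r,a}$ are the variances of its harmonics.

\paragraph{Translation-invariant models.}
A family is \emph{homogeneous} if $x_{(e,m)}(t)=x_m(t)$ does not depend on $e$.
Let $B_\ell\subset\Z^d$ be a box of $\ell^d$ sites with nearest-neighbor bonds.
The infinite-volume pressure is
\begin{align}
p_d(t)=\lim_{\ell\to\infty}\ell^{-d}P_{B_\ell}(t).
\end{align}
Since $0\le\partial P/\partial x_a\le1$, cutting a box into smaller boxes changes $P$ by at most a surface term.
The limit therefore exists, locally uniformly on $[0,\infty)^n$.
It need not be smooth, and we understand $\cD p_d\ge0$ in the sense of distributions on $(0,\infty)^n$.

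\subsection{Main Results}
Let $\mathcal{CS}_+^n$ be the \emph{completely positive semidefinite cone}~\cite{LP}.
It consists of the matrices $(\tr M_rM_s)_{r,s=1}^n$, where $M_1,\dots,M_n$ are real positive semidefinite matrices of an arbitrary common size.
We call a real symmetric $n\times n$ matrix $C$ \emph{trace-copositive} if it lies in the dual cone, that is, if
\begin{align}
\sum_{r,s=1}^nC_{rs}\tr(M_rM_s)\ge0
\qquad\text{for all }M_1,\dots,M_n\succeq0\text{ of all sizes}.
\label{tracecop}
\end{align}

\begin{theorem}[Classification]
\label{classification}
Fix $n\ge1$ and $d\ge1$, and let $\cD$ be as above. The following are equivalent.
\begin{enumerate}
\item[(i)] The inequality $\cD P\ge0$ is universal.
\item[(ii)] $\cD P\ge0$ holds for every $q$ and every local family with $\Phi=Z_q$ on the ladder with $n+1$ rungs.
\item[(iii)] $\cD p_d\ge0$ holds for every $q$ and every homogeneous family with $\Phi=Z_q$ on $\Z^d$.
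\item[(iv)] $\cD=\sum_rb_r\partial_r+\sum_{r,s}C_{rs}\partial_r\partial_s$, where all $b_r\ge0$ and $C$ is trace-copositive.
\end{enumerate}
If $\cD$ has order at most two, the groups $Z_q$ in (ii) and (iii) may be replaced by the single group $U(1)$.
\end{theorem}

In particular, no third-order inequality in the spirit of GHS holds throughout this class.
The next statement also determines the closed nonlinear constraints on the Hessian alone.

\begin{corollary}[Possible Hessians]
\label{hessians}
The set of Hessians $H$ of all $n$-parameter families on finite graphs has the same closure as $\mathcal{CS}_+^n$.
This remains true if only $\Phi=U(1)$ is allowed.
\end{corollary}

We can now say exactly when the known inequalities are complete.

\begin{theorem}[Four and five parameters]
\label{five}
For $n\le4$, every universal inequality is a non-negative linear combination of the inequalities~\eqref{known}.
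For $n\ge5$, the inequality
\begin{align}
H_{35}\le4H_{25}+2H_{55}+2H_{12}+2H_{13}+2(\partial_1+\partial_2-\partial_3-\partial_4)^2P
\label{new}
\end{align}
is universal and is not such a combination.
\end{theorem}

\begin{remark}
It is not enough to check Eq.~\eqref{tracecop} for commuting matrices.
The Horn form $\sum_{r\in\Z/5\Z}(H_{rr}-2H_{r,r+1}+2H_{r,r+2})$ is non-negative whenever the $M_r$ commute~\cite{Diananda}.
It equals $5(1-\sqrt5/2)<0$ at the matrix $H_{rs}=\cos^2(4\pi(r-s)/5)$ of Ref.~\cite{FGPRT}, which comes from five rank-one projections in $\R^2$.
By Theorem~\ref{classification}, it takes a negative value for some $U(1)$ gauge glass on a ladder.
\end{remark}

\begin{theorem}[Undecidability]
\label{undecidable}
No algorithm decides, given $n$ and a symmetric integer $n\times n$ matrix $C$, whether $\sum_{r,s}C_{rs}\partial_r\partial_sP\ge0$ is universal.
Moreover, the matrices for which it is universal cannot be enumerated by an algorithm.
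\end{theorem}

Consequently, every sound proof system with mechanically checkable proofs fails to prove some true inequality of this form.

The models used for Theorem~\ref{classification} contain high harmonics.
At second order, Ising spins are enough if many-body interactions and fixed $\pm J$ bonds are allowed.
Consider spins $S_z=\pm1$ on a ring $\Z/N\Z$ with
\begin{align}
U=-\beta\sum_zJ_zS_zS_{z+1}-\sum_{A\subset\Z/N\Z}\bigl(x_A+\sqrt{x_A}\,g_A\bigr)\prod_{z\in A}S_zS_{z+1}.
\label{ring}
\end{align}
The $g_A$ are real standard Gaussian variables, $J_z=-1$ with probability $\varepsilon\in(0,1/2)$ and $J_z=1$ otherwise, and all these variables are independent.
The Nishimori condition is $e^{-2\beta}=\varepsilon/(1-\varepsilon)$.

\begin{theorem}[Ising spins with a $\pm J$ background]
\label{ising}
A real symmetric matrix $C$ satisfies $\sum_{r,s}C_{rs}\partial_r\partial_sP\ge0$ for all models~\eqref{ring}, with arbitrary $N$, $\varepsilon$, and couplings $x_A(t)$ of the form~\eqref{family}, if and only if it is trace-copositive.
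\end{theorem}

\section{Proof of main results}
Throughout, $\|\cdot\|$ is the Frobenius norm.
Define
\begin{align}
V_a=\E\bigl[1-|\langle v_a\rangle|^2\bigr]\in[0,1],
\qquad
\Gamma_{ab}=\langle v_av_b^\T\rangle-\langle v_a\rangle\langle v_b\rangle^\T .
\end{align}
We begin with the derivative formulas of Refs.~\cite{MNC,OO}.
We include a short proof, which also covers parallel bonds and the model~\eqref{ring}, where $v_A=(\prod_{z\in A}S_zS_{z+1},0)$.

\begin{lemma}
\label{derivatives}
For positive couplings,
\begin{align}
\frac{\partial P}{\partial x_a}=1-\frac12V_a,
\qquad
\frac{\partial^2P}{\partial x_a\partial x_b}=\frac12\E\|\Gamma_{ab}\|^2.
\label{deriv}
\end{align}
In particular, $V_a$ is non-increasing in every coupling.
\end{lemma}

\begin{proof}
Let $\gamma_x$ be the law of the centered vectors $(\sqrt{x_a}\,g_a)_a$.
The law of $y$ has density $e^{-\sum_ax_a/2}e^{-U(0)}$ with respect to $\gamma_x$.
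Gauge transformations rotate each $y_a$ and preserve $\gamma_x$.
Averaging over them gives, for gauge-invariant $F$,
\begin{align}
\E[F]=e^{-\sum_ax_a/2}\int ZF\,d\gamma_x.
\end{align}
For the model~\eqref{ring} the same holds, up to a factor independent of $x$, after adding a uniform average over $J$.

Let $\Delta_a$ be the Laplacian in $y_a$.
Since $|v_a|=1$, we have $\Delta_aZ=Z$.
The heat equation for $\gamma_x$ therefore yields
\begin{align}
\frac{\partial}{\partial x_a}\E[F]=\E[\mathcal A_aF],
\qquad
\mathcal A_aF=\frac{(\Delta_a-1)(ZF)}{2Z}
=\frac12\Delta_aF+\langle v_a\rangle\cdot\nabla_{y_a}F .
\end{align}
We apply this to $F=\log Z$ and $F=|\langle v_a\rangle|^2$, for which $ZF$ and its derivatives grow at most exponentially.
First, $\mathcal A_a\log Z=\frac12(1+|\langle v_a\rangle|^2)$.
Second, $Z\langle v_a\rangle=\nabla_{y_a}Z$ gives $\mathcal A_b\langle v_a\rangle=0$.
Hence $\mathcal A_b|\langle v_a\rangle|^2=\|\nabla_{y_b}\langle v_a\rangle\|^2=\|\Gamma_{ab}\|^2$.
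\end{proof}

By dominated convergence, $P$, $V_a$, and $\E\|\Gamma_{ab}\|^2$ are continuous up to zero couplings.

We also use the following \emph{gluing} operation.
Place interactions with $m=1$ and strength $X$ on the bonds of a forest.
Under $\mu$, the spin differences on these bonds are independent and uniform.
For fixed Gaussian variables, the normalized Boltzmann factor of each such bond converges weakly to the point mass at zero as $X\to\infty$.
The remaining Boltzmann factor is continuous and positive.
Hence the Gibbs measure converges weakly to that of the graph in which each tree of the forest is contracted to one site.

\subsection{Two limits of the pressure}
The first lemma is the main construction.
Its harmonics make one spin imitate a point of a $D$-dimensional torus, by the classical Kronecker substitution, and strong couplings then produce a Gaussian spin-wave theory.

\begin{lemma}[Spin-wave limit]
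\label{spinwave}
Let $\mathcal K\subset\Z^D\setminus\{0\}$ be finite, and let $M_r=\sum_{k\in\mathcal K}c_{r,k}kk^\T$ with $c_{r,k}\ge0$.
For every $d\ge1$ there is a sequence of homogeneous families on $\Z^d$ whose pressures $p_d(t)$, after subtraction of affine functions of $t$, converge in $L^1_{\rm loc}((0,\infty)^n)$ to
\begin{align}
Q(t)=-\frac12\log\det\Bigl(I+\sum_rt_rM_r\Bigr).
\end{align}
The spin spaces can all be taken to be $U(1)$, or all to be finite.
\end{lemma}

\begin{proof}
Enlarge $\mathcal K$ so that it contains the standard basis of $\Z^D$.
Put $c_k^0=1$ for the basis vectors and $c_k^0=0$ otherwise, and define
\begin{align}
c_k(t)=c_k^0+\sum_rt_rc_{r,k},
\qquad
\Sigma(t)=\sum_kc_k(t)kk^\T=I+\sum_rt_rM_r .
\end{align}
For an integer $L$, let $m_L(k)=\sum_{j=1}^Dk_jL^{j-1}$.
If $k\in\Z^D\setminus\{0\}$ and $L>2\max_j|k_j|$, then
\begin{align}
0<|m_L(k)|<L^D.
\label{lacunary}
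\end{align}
In particular, $m_L$ is injective on $\mathcal K$ for large $L$.
Take $\Phi=U(1)$ or $\Phi=Z_{L^D}$.
For $\lambda\ge1$, consider the homogeneous family whose only couplings are
\begin{align}
x_{m_L(k)}(t)=\lambda c_k(t),\qquad k\in\mathcal K .
\end{align}
Let $G$ be a finite connected graph with $N_G$ sites and bond set $E_G$; parallel bonds are allowed.
Set
\begin{align}
Q_G(t)=P_G(t)-P_G(0)-\lambda|E_G|\sum_k\bigl(c_k(t)-c_k^0\bigr).
\end{align}
Labeling interactions by $(e,k)$, Lemma~\ref{derivatives} gives
\begin{align}
Q_G(t)=-\frac\lambda2\sum_{e\in E_G}\sum_k\bigl(c_k(t)-c_k^0\bigr)\int_0^1V^G_{e,k}(st)\,ds .
\label{Qintegral}
\end{align}
The same lemma shows that $Q_G$ is non-positive and non-increasing in each $t_r$.
We first prove that, for fixed $G$ and $t$,
\begin{align}
\lim_{\lambda\to\infty}\lim_{L\to\infty}Q_G(t)=(N_G-1)\,Q(t).
\label{finite-limit}
\end{align}

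\emph{Step 1: the limit $L\to\infty$.}
Consider the image of the Haar measure of $\Phi$ under
\[
\phi\mapsto\theta=(\phi,L\phi,\dots,L^{D-1}\phi)\in U(1)^D .
\]
By Eq.~\eqref{lacunary}, each of its nontrivial Fourier coefficients vanishes for large $L$.
It thus converges weakly to the Haar measure of $U(1)^D$.
Since $m_L(k)\nabla_e\phi=k\cdot\nabla_e\theta$, the partition function converges, for fixed $(g_{e,k})$, to that of the model with spins $\theta_i\in U(1)^D$ and
\[
v_{e,k}(\theta)=(\cos k\cdot\nabla_e\theta,\ \sin k\cdot\nabla_e\theta).
\]
The bound $|\log Z|\le\sum_a|y_a|$ gives convergence of the pressures.

\emph{Step 2: the limit $\lambda\to\infty$.}
In the latter model, use the global symmetry to fix one spin at zero.
Then $\theta\in(-\pi,\pi]^\nu$ with $\nu=D(N_G-1)$.
Define
\[
F(\theta)=\Bigl(\sqrt{c_k(t)}\,\bigl(v_{e,k}(\theta)-u\bigr)\Bigr)_{e,k}.
\]
Since $u\cdot v-1=-|v-u|^2/2$ for every unit vector $v$,
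\begin{align}
-U(\theta)=-U(0)+\sqrt\lambda\,g\cdot F(\theta)-\frac\lambda2|F(\theta)|^2,
\qquad
\E[-U(0)]=\lambda|E_G|\sum_kc_k(t).
\end{align}
The graph is connected and $c_k(t)\ge1$ for the basis vectors.
Therefore $\kappa^{-1}|\theta|\le|F(\theta)|\le\kappa|\theta|$ on the cube, for some $\kappa$ independent of $\lambda$.
Moreover $F(\theta)=T\theta+O(|\theta|^2)$ with $T^\T T=\mathcal L_G\otimes\Sigma(t)$, where $\mathcal L_G$ is the graph Laplacian with the row and column of the fixed site removed.

Substituting $\theta=z/\sqrt\lambda$ gives $Z=e^{-U(0)}(2\pi\sqrt\lambda)^{-\nu}I_\lambda(g)$, where
\begin{align}
I_\lambda(g)=\int_{(-\pi\sqrt\lambda,\,\pi\sqrt\lambda]^\nu}
\exp\Bigl(\sqrt\lambda\,g\cdot F(z/\sqrt\lambda)-\frac\lambda2|F(z/\sqrt\lambda)|^2\Bigr)dz .
\end{align}
The integrand is at most $\exp(|g|^2-|z|^2/(4\kappa^2))$, and for $|z|\le1$ it is at least $\exp(-\kappa|g|-\kappa^2/2)$.
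Hence $|\log I_\lambda(g)|\le\mathrm{const}\,(1+|g|^2)$ uniformly in $\lambda\ge1$, and
\begin{align}
I_\lambda(g)\to\int_{\R^\nu}e^{g\cdot Tz-|Tz|^2/2}dz
=(2\pi)^{\nu/2}\det(T^\T T)^{-1/2}e^{|\Pi g|^2/2},
\end{align}
where $\Pi$ is the orthogonal projection onto the range of $T$.
As $\E|\Pi g|^2=\nu$, dominated convergence shows that the pressure equals
\begin{align}
\lambda|E_G|\sum_kc_k(t)-\frac\nu2\log\frac{2\pi\lambda}{e}
-\frac D2\log\det\mathcal L_G-\frac{N_G-1}{2}\log\det\Sigma(t)+o(1).
\end{align}
Subtracting the same expression at $t=0$ proves Eq.~\eqref{finite-limit}.
Because $Q_G$ is non-positive and monotone in $t$, both limits are locally bounded, and so they also hold in $L^1_{\rm loc}$.

\emph{Step 3: the thermodynamic limit.}
Put
\[
Q_\infty(t)=p_d(t)-p_d(0)-d\lambda\sum_k\bigl(c_k(t)-c_k^0\bigr),
\]
which differs from $p_d$ by an affine function.
Let $B=B_\ell$ with $\ell\ge3$.
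Let $B^{\rm w}$ be obtained from $B$ by merging its boundary sites into one site and deleting loops, and let $K_2$ be a single bond.
We claim that, for all $\lambda$ and $L$,
\begin{align}
\ell^{-d}Q_B+\frac d\ell\,Q_{K_2}\le Q_\infty\le\ell^{-d}Q_{B^{\rm w}} .
\label{sandwich}
\end{align}

Tile a large box $\Lambda$ by disjoint translates of $B$.
If the bond $e$ lies inside a tile, then
\begin{align}
V^{B^{\rm w}}_{e,k}\le V^\Lambda_{e,k}\le V^B_{e,k},
\end{align}
where the left side is zero for a deleted loop.
The upper bound follows from the monotonicity in Lemma~\ref{derivatives} by switching off all bonds not inside the tile.
For the lower bound, glue the boundary sites of the tile along an added tree; this can only decrease $V_{e,k}$.
The glued site separates the interior of the tile from the rest of the graph.
The spin differences in the tile then have the Gibbs distribution of $B^{\rm w}$.

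At most $d|\Lambda|/\ell$ bonds join different tiles, and for these $0\le V^\Lambda_{e,k}\le V^{K_2}_{e,k}$.
Inserting these bounds in Eq.~\eqref{Qintegral}, dividing by $|\Lambda|$, and letting $\Lambda$ grow proves Eq.~\eqref{sandwich}.

By Eq.~\eqref{finite-limit}, as $L\to\infty$ and then $\lambda\to\infty$, the two bounds in Eq.~\eqref{sandwich} converge in $L^1_{\rm loc}$ to $(1-\ell^{-d}+d/\ell)Q$ and $(1-2/\ell)^dQ$.
Both tend to $Q$ as $\ell\to\infty$.
A diagonal choice of $\ell$, $\lambda$, and $L$ gives the required sequence.
\end{proof}

The second limit produces a kink, by the mechanism familiar from the random energy model~\cite{Derrida}.

\begin{lemma}[Large-$q$ limit]
\label{potts}
Let $\Phi=Z_q$ and $x_m=s\log q/q$ for $m=0,\dots,q-1$, where $s>0$.
Put $f(s)=\max\{ds/2,\ ds-1\}$. Then
\begin{align}
f(s)\le\frac{p_d}{\log q}\le f(s)+d\sqrt{\frac{s}{\log q}}+\frac{d\log2}{\log q}.
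\end{align}
\end{lemma}

\begin{proof}
Consider a box with $N$ sites and bond set $E$.
By orthogonality of characters,
\begin{align}
-U=\sum_{e\in E}\Bigl(s\log q\;\mathbf 1\{\nabla_e\phi=0\}+\sqrt{s\log q}\;h_e(\nabla_e\phi)\Bigr),
\end{align}
where the $h_e(\psi)$, $\psi\in Z_q$, are independent standard Gaussian variables.
Since $P$ vanishes at zero couplings and $\partial P/\partial x_a\ge1/2$, we have $P\ge\frac12s|E|\log q$.
Keeping only the configuration $\phi=0$ gives $P\ge(s|E|-N)\log q$.
These two estimates prove the lower bound.

Let $Z'$ be the partition function with every $h_e(0)$ replaced by zero.
Jensen's inequality gives $P\le|E|\sqrt{s\log q}+\log\E Z'$, and
\begin{align}
\E Z'=q^{s|E|/2}\int q^{(s/2)\#\{e:\,\nabla_e\phi=0\}}d\mu
\le q^{s|E|/2}\sum_{F\subset E}q^{s|F|/2-\rho(F)} .
\end{align}
Here $\rho(F)$ is $N$ minus the number of components of the subgraph with all $N$ sites and bond set $F$.
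Assign each bond to its lexicographically smaller endpoint.
Each site receives at most $d$ bonds of $F$, and the largest site of each component receives none.
Thus $|F|\le d\rho(F)$, and the last sum is at most $2^{|E|}q^{N\max\{0,\,ds/2-1\}}$.
The upper bound follows from $|E|/N\to d$.
\end{proof}

\subsection{Proof of Theorem~\ref{classification} and Corollary~\ref{hessians}}

\emph{(iv) implies (i).}
Let $\Gamma\succeq0$ be the thermal covariance matrix with blocks $\Gamma_{ab}$.
Let $W_r$ be the diagonal matrix whose block $a$ is $w_{r,a}$ times the $2\times2$ identity.
By Lemma~\ref{derivatives}, $\partial_rP\ge0$ and
\begin{align}
H_{rs}=\frac12\E\tr(W_r\Gamma W_s\Gamma)=\frac12\E\tr(M_rM_s),
\qquad M_r=\Gamma^{1/2}W_r\Gamma^{1/2}\succeq0 .
\label{gram}
\end{align}
Hence $\cD P\ge0$.

\emph{(i) implies (ii) and (iii).}
Statement (ii) is a special case of (i).
Statement (iii) follows because distributional inequalities are preserved by locally uniform limits.

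\emph{(ii) implies (iii) for $d=1$.}
On a chain, $p_1$ is the pressure of a single bond.
Given a homogeneous family, number the rungs of the ladder by $0,\dots,n$ and orient them in the same direction.
Place the couplings $x_m^0$ on rung $0$, the couplings $t_rw_{r,m}$ on rung $r\ge1$, and the first harmonic with strength $X$ on every bond of the two rails.
This is a local family.
With the subscript ``rail'' referring to the system without rungs,
\begin{align}
P(t)-P_{\rm rail}=\E\log\Bigl\langle\exp\sum_{a\text{ on rungs}}y_a\cdot v_a\Bigr\rangle_{\rm rail}.
\end{align}
As $X\to\infty$, each rail is glued to one site, and the rungs become parallel bonds.
The sum of their vectors $y_a$ for the harmonic $m$ has the law of $x_m(t)u+\sqrt{x_m(t)}\,g$.
The logarithm is bounded in absolute value by $\sum_{a\text{ on rungs}}|y_a|$.
Therefore $P(t)-P_{\rm rail}\to p_1(t)$ pointwise and locally boundedly, which gives $\cD p_1\ge0$.

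\emph{(iii), for any one $d$, implies (iv).}
Write $\cD=\sum_{j=1}^k\cD_j$, where $\cD_j$ is homogeneous of order $j$ and $\cD_k\ne0$; the case $\cD=0$ is trivial.
Replacing all weights $w$ by $\alpha w$ replaces $p_d(t)$ by $p_d(\alpha t)$.
Hence $\sum_j\alpha^j\cD_jp_d\ge0$ for every $\alpha>0$.
The limits $\alpha\to0$ and $\alpha\to\infty$ show that $\cD_1$ and $\cD_k$ each satisfy (iii).

Write $\cD_1=\sum_rb_r\partial_r$.
For a non-constant family depending only on $t_r$, the pressure $p_d$ is strictly increasing in $t_r$ by Lemma~\ref{derivatives}.
Thus $b_r\ge0$.

Suppose that $k\ge3$.
Choose $c\in(0,\infty)^n$ at which the symbol $\cD_k(c)$ is nonzero.
Apply Lemma~\ref{potts} with $s=c\cdot t$, divide by $\log q$, and let $q\to\infty$.
We obtain
\begin{align}
0\le\cD_k\bigl[f(c\cdot t)\bigr]=\frac d2\,\cD_k(c)\,\delta^{(k-2)}\Bigl(c\cdot t-\frac2d\Bigr).
\end{align}
A non-negative distribution is a measure, whereas a derivative of the delta function is not.
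This contradiction shows that $k\le2$.

Finally, let $k=2$ and $\cD_2=\sum_{r,s}C_{rs}\partial_r\partial_s$ with $C$ symmetric.
Lemma~\ref{spinwave} gives $\cD_2Q\ge0$ on $(0,\infty)^n$.
The function $Q$ is smooth near $t=0$, and $\partial_r\partial_sQ(0)=\frac12\tr(M_rM_s)$.
Thus Eq.~\eqref{tracecop} holds for all matrices of the form allowed in Lemma~\ref{spinwave}.
These are dense among positive semidefinite matrices, by the spectral decomposition and the density of rational directions.
Hence $C$ is trace-copositive.

Finite spin spaces were needed only to exclude $k\ge3$, so the last assertion of Theorem~\ref{classification} also follows.

To prove Corollary~\ref{hessians}, note first that every Hessian lies in the closure of the convex cone $\mathcal{CS}_+^n$ by Eq.~\eqref{gram}.
The Hessians of $U(1)$ families themselves form a convex cone.
Indeed, the change $(w,t)\to(\alpha w,t/\alpha)$ multiplies $H$ by $\alpha^2$.
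To add two Hessians, move both evaluation points to a common smaller $t$ by absorbing the remainder into $x^0$, and take the disjoint union of the graphs.
By Theorem~\ref{classification}, this cone has the same dual as $\mathcal{CS}_+^n$.
The two cones therefore have the same closure.

\subsection{Proof of Theorem~\ref{five}}
Taking $1\times1$ matrices in Eq.~\eqref{tracecop} shows that a trace-copositive matrix is copositive: $\xi^\T C\xi\ge0$ for all $\xi\in[0,\infty)^n$.
Diananda~\cite{Diananda} proved that, for $n\le4$, every copositive matrix is the sum of a positive semidefinite matrix and a symmetric matrix with non-negative entries.
Together with Theorem~\ref{classification}, this proves the first assertion.

By Eq.~\eqref{gram}, it suffices to prove Eq.~\eqref{new} with $H_{rs}=\tr(M_rM_s)$ and $M_r\succeq0$.
The argument is a quantitative version of the five-cycle obstruction of Refs.~\cite{FW,LP}.
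Put
\[
A=M_2+M_3,\qquad R=M_3+M_4-M_1-M_2 .
\]
Write $M_1-A=X_+-X_-$, with $X_\pm\succeq0$ and $X_+X_-=0$.
Let $\Pi$ be the orthogonal projection onto the range of $X_+$.
For any matrix $M$, write $M'=\Pi M\Pi$ and $M''=(I-\Pi)M(I-\Pi)$.

The matrix $Y=M_1-X_+=A-X_-$ satisfies
\begin{align}
\tr(M_1A)=\tr(X_+A)+\tr(M_1X_-)+\|Y\|^2\ge\|Y\|^2 .
\end{align}
Since $Y'=A'$ and $Y''=M_1''$, we get
\begin{align}
\|A'\|^2+\|M_1''\|^2\le H_{12}+H_{13}.
\label{almost-orthogonal}
\end{align}
We next use the three matrix inequalities
\begin{align}
M_5\preceq2M_5'+2M_5'',\qquad
M_3\preceq M_1+M_2+R,\qquad
M_5''\preceq2M_5+2M_5' .
\end{align}
The respective differences are $(2\Pi-I)M_5(2\Pi-I)$, $M_4$, and $(I+\Pi)M_5(I+\Pi)$, which are positive semidefinite.
Applying them in this order gives
\begin{align}
H_{35}
&\le2\tr(M_3M_5')+2\tr\bigl((M_1+M_2+R)M_5''\bigr)\nonumber\\
&\le4H_{25}+4\tr(AM_5')+2\tr\bigl((M_1+R)M_5''\bigr)\nonumber\\
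&\le4H_{25}+4\|A'\|\,\|M_5'\|+2\bigl(\|M_1''\|+\|R\|\bigr)\|M_5''\|\nonumber\\
&\le4H_{25}+2\bigl(\|M_5'\|^2+\|M_5''\|^2\bigr)+2\bigl(\|A'\|^2+\|M_1''\|^2+\|R\|^2\bigr).
\end{align}
Here $\|M_5'\|^2+\|M_5''\|^2\le H_{55}$, and $\|R\|^2=\xi^\T H\xi$ for $\xi=(1,1,-1,-1,0,\dots,0)$.
With Eq.~\eqref{almost-orthogonal}, this proves Eq.~\eqref{new}.

Now let $H^*$ be the Gram matrix of the five vectors
\begin{align}
(2,0,0),\quad(0,2,0),\quad(0,1,1),\quad(2,1,-1),\quad\tfrac1{10}(1,0,2),
\end{align}
extended by zeros if $n>5$.
It is positive semidefinite and has non-negative entries, so it satisfies every non-negative combination of the second-order inequalities in Eq.~\eqref{known}.
At $H^*$, however, the left side of Eq.~\eqref{new} is $1/5$ and the right side is $1/10$.
Hence Eq.~\eqref{new} is not a non-negative combination of the inequalities~\eqref{known}.

\subsection{Proof of Theorem~\ref{undecidable}}
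A nonlocal game consists of finite sets of questions $i$ and $j$ for two players, a rational probability distribution $\pi(i,j)$, answers $a,b\in\{1,\dots,k\}$, and a rule $W(a,b|i,j)\in\{0,1\}$.
Its entangled value is
\begin{align}
\omega^*=\sup\sum_{i,j,a,b}\pi(i,j)W(a,b|i,j)\,\psi^*(E_{ia}\otimes F_{jb})\psi .
\end{align}
The supremum runs over unit vectors $\psi$ in tensor products of two finite-dimensional Hilbert spaces, and over $E_{ia},F_{jb}\succeq0$ with $\sum_aE_{ia}=I$ and $\sum_bF_{jb}=I$.
By Naimark dilation, restricting to projections gives the same value.

We use the following theorem of Ji, Natarajan, Vidick, Wright, and Yuen~\cite{JNVWY}:
\emph{there is an algorithm that converts any Turing machine into a nonlocal game such that $\omega^*=1$ if the machine halts on the empty input, and $\omega^*\le1/2$ otherwise.}

We encode strategies by positive semidefinite matrices as in Refs.~\cite{SV,MR}, and replace the linear constraints of that encoding by an explicit penalty.
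For positive semidefinite matrices $K$, $A_{ia}$, and $B_{jb}$, define
\begin{align}
\eta^2&=\sum_i\Bigl\|\sum_aA_{ia}-K\Bigr\|^2+\sum_j\Bigl\|\sum_bB_{jb}-K\Bigr\|^2,\\
\mathcal F&=\frac34\|K\|^2+14000\,k^8\eta^2-\sum_{i,j,a,b}\pi(i,j)W(a,b|i,j)\tr(A_{ia}B_{jb}).
\end{align}
List these matrices as $M_1,\dots,M_n$.
A positive multiple of $\mathcal F$ is then $\sum_{r,s}C_{rs}\tr(M_rM_s)$, with a symmetric integer matrix $C$ computable from the game.
We show that $C$ is trace-copositive exactly when the machine does not halt.

\emph{The machine halts.}
Choose a strategy that wins with probability greater than $3/4$.
In Schmidt form, $\psi=\sum_l\kappa_l\,e_l\otimes e_l$ with $\kappa_l>0$, and we compress the measurements to the spans of the Schmidt vectors.
Set
\[
K=\operatorname{diag}(\kappa_l),\qquad
A_{ia}=K^{1/2}E_{ia}K^{1/2},\qquad
B_{jb}=K^{1/2}F_{jb}^\T K^{1/2}.
\]
Then $\|K\|=1$, $\eta=0$, and $\tr(A_{ia}B_{jb})=\psi^*(E_{ia}\otimes F_{jb})\psi$.
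Thus $\mathcal F<0$.
Regarding these Hermitian matrices as real symmetric matrices of twice the size preserves positivity and doubles every trace.
Hence $C$ is not trace-copositive.

\emph{The machine does not halt.}
Take arbitrary real positive semidefinite matrices $K$, $A_{ia}$, and $B_{jb}$, and put $\rho=\|K\|+\eta$.
Fix $i$ and let $S=\sum_aA_{ia}$, so that $\|S-K\|\le\eta$ and $\|S\|\le\rho$.
We can write $A_{ia}=S^{1/2}E_{ia}S^{1/2}$ with $E_{ia}\succeq0$ and $\sum_aE_{ia}=I$.
To do so, invert $S$ on its range and add the projection onto its kernel to $E_{i1}$.
Put $\tilde A_{ia}=K^{1/2}E_{ia}K^{1/2}$.
Define $F_{jb}$ and $\tilde B_{jb}$ from $B_{jb}$ in the same way.

If $K\ne0$, the unit vector $\psi=\sum_{l,l'}K_{ll'}\,e_l\otimes e_{l'}/\|K\|$ satisfies
$\tr(\tilde A_{ia}\tilde B_{jb})=\|K\|^2\psi^*(E_{ia}\otimes F_{jb})\psi$.
Therefore
\begin{align}
\sum_{i,j,a,b}\pi(i,j)W(a,b|i,j)\tr(\tilde A_{ia}\tilde B_{jb})\le\frac12\|K\|^2 ,
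\label{sound}
\end{align}
and this is trivial if $K=0$.

To compare $A_{ia}$ with $\tilde A_{ia}$, we use an estimate of Powers--St{\o}rmer type~\cite{PS}.
Let $X=S^{1/2}-K^{1/2}$ and $Y=S^{1/2}+K^{1/2}$, so that $S-K=(XY+YX)/2$ and $Y\pm X\succeq0$.
In an eigenbasis of $X$ with eigenvalues $\chi_l$, the diagonal entries of $S-K$ are $\chi_lY_{ll}$, and $Y_{ll}\ge|\chi_l|$.
Hence $\tr X^4\le\|S-K\|^2\le\eta^2$.
Now
\[
A_{ia}-\tilde A_{ia}=XE_{ia}S^{1/2}+K^{1/2}E_{ia}X,
\]
and H\"older's inequality for Schatten norms gives $\|A_{ia}-\tilde A_{ia}\|\le2\sqrt{\eta\rho}$.
The same bound holds for $B_{jb}-\tilde B_{jb}$.
Also $\|\tilde A_{ia}\|\le\rho$ and $\|B_{jb}\|\le\rho$.
Consequently,
\[
\bigl|\tr(A_{ia}B_{jb})-\tr(\tilde A_{ia}\tilde B_{jb})\bigr|\le4\rho^{3/2}\eta^{1/2}.
\]
Removing the tildes in Eq.~\eqref{sound} thus costs at most
\begin{align}
4k^2\rho^{3/2}\eta^{1/2}
=4\Bigl(\frac{\rho^2}{24}\Bigr)^{3/4}\bigl(24^3k^8\eta^2\bigr)^{1/4}
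\le\frac{\rho^2}8+24^3k^8\eta^2
\le\frac14\|K\|^2+14000\,k^8\eta^2 .
\end{align}
Hence $\mathcal F\ge0$, and $C$ is trace-copositive.

By Theorem~\ref{classification}, the inequality defined by $C$ is universal if and only if the machine does not halt.
The non-halting machines can be neither recognized by a decision procedure nor enumerated.
Both assertions of Theorem~\ref{undecidable} follow.

\subsection{Proof of Theorem~\ref{ising}}
Sufficiency follows from Eq.~\eqref{gram}.
For necessity, take $x_A^0=0$.
By continuity, the assumed inequality also holds in the limit $t\to0$, where only the $\pm J$ ring remains.

In the Gibbs measure of the ring, the variables $\tau_z=J_zS_zS_{z+1}$ are independent signs, equal to $-1$ with probability $\varepsilon$, conditioned on $\prod_z\tau_z=\prod_zJ_z$.
The interaction labeled by $A$ equals $\prod_{z\in A}\tau_z$ up to a sign determined by $J$.
Fix $N$ and let $\varepsilon\to0$.
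If $\prod_zJ_z=1$, all thermal covariances of the interactions are $O(\varepsilon^2)$.
The frustrated case $\prod_zJ_z=-1$ has probability $N\varepsilon+O(\varepsilon^2)$.
In that case, up to thermal probability $O(\varepsilon^2)$, exactly one $\tau_z$ is negative, and its position is uniform.

Equip functions on the ring with the inner product $(f,h)=N^{-1}\sum_zf(z)h(z)$, and let $\Pi$ project onto functions of mean zero.
Let $f_A(z)=-1$ for $z\in A$ and $f_A(z)=1$ otherwise.
We have shown that $\E\|\Gamma_{AB}\|^2/(N\varepsilon)\to(\Pi f_A,\Pi f_B)^2$.
Writing $f\otimes f$ for the operator $h\mapsto(f,h)f$, we obtain
\begin{align}
\sum_{r,s}C_{rs}\tr(\tilde M_r\tilde M_s)\ge0,
\qquad
\tilde M_r=\sum_Aw_{r,A}\,\Pi(f_A\otimes f_A)\Pi,
\label{ring-ineq}
\end{align}
for every $N$ and all non-negative weights.

Let $h$ have mean zero and satisfy $|h(z)|\le1$.
Choose $A$ at random so that the signs $f_A(z)$ are independent with means $h(z)$.
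The average of $f_A\otimes f_A$ is $h\otimes h$ plus the diagonal operator with entries $(1-h(z)^2)/N$.
Using the probabilities of the sets $A$ as weights thus produces an operator $\tilde M$ with $\|\tilde M-h\otimes h\|\le N^{-1/2}$.

Now let $M_1,\dots,M_n$ be positive semidefinite $D\times D$ matrices.
For $N$ divisible by $2^D$, identify $\R^D$ with the span of $D$ orthonormal functions of mean zero with values $\pm1$.
Each $M_r$ is a finite non-negative combination of operators $h\otimes h$ with $h\in\R^D$ of $\ell^1$ norm at most one.
Such $h$ satisfy $|h(z)|\le1$, and the decomposition does not depend on $N$.
We can therefore choose weights with $\|\tilde M_r-M_r\|=O(N^{-1/2})$.
Letting $N\to\infty$ in Eq.~\eqref{ring-ineq} shows that $C$ is trace-copositive.

\section{Conclusion}
We have found all homogeneous linear inequalities with constant coefficients among derivatives of the pressure that hold for the whole class of Gaussian gauge glasses on the Nishimori line.
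The results of Ref.~\cite{OO} cannot be supplemented at first order, at order three or higher, or at second order with at most four parameters.
With five or more parameters there are further inequalities, such as Eq.~\eqref{new}.
When the number of parameters is unrestricted, they cannot all be listed by an algorithm.

The classification does not cover coefficients that depend on the couplings, or nonlinear relations between derivatives of different orders.
Smaller classes of models may also satisfy additional inequalities.
Our constructions let one parameter control many harmonics or many-body terms, and the exclusion of higher derivatives uses arbitrarily large $q$.
The most natural remaining case is the Ising spin glass in which all couplings are Gaussian.
We do not know whether its Hessians are dense in $\mathcal{CS}_+^n$, even with many-body interactions.
Theorem~\ref{ising} shows that any additional second-order inequality for that class would fail once fixed $\pm J$ bonds are allowed.
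Its proof would therefore have to use the Gaussian law of couplings that are not being varied.

\begin{thebibliography}{99}
\bibitem{Griffiths} R. B. Griffiths, Correlations in Ising ferromagnets. I, J. Math. Phys. \textbf{8}, 478 (1967).
\bibitem{KS} D. G. Kelly and S. Sherman, General Griffiths' inequalities on correlations in Ising ferromagnets, J. Math. Phys. \textbf{9}, 466 (1968).
\bibitem{Ginibre} J. Ginibre, General formulation of Griffiths' inequalities, Commun. Math. Phys. \textbf{16}, 310 (1970).
\bibitem{GHS} R. B. Griffiths, C. A. Hurst, and S. Sherman, Concavity of magnetization of an Ising ferromagnet in a positive external field, J. Math. Phys. \textbf{11}, 790 (1970).
\bibitem{Nishimori} H. Nishimori, Internal energy, specific heat and correlation function of the bond-random Ising model, Prog. Theor. Phys. \textbf{66}, 1169 (1981).
\bibitem{ON} Y. Ozeki and H. Nishimori, Phase diagram of gauge glasses, J. Phys. A \textbf{26}, 3399 (1993).
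\bibitem{MNC} S. Morita, H. Nishimori, and P. Contucci, Griffiths inequalities for the Gaussian spin glass, J. Phys. A \textbf{37}, L203 (2004).
\bibitem{Kitatani} H. Kitatani, Griffiths inequalities for Ising spin glasses on the Nishimori line, J. Phys. Soc. Jpn. \textbf{78}, 044714 (2009).
\bibitem{OO} M. Okuyama and M. Ohzeki, Griffiths inequalities and Gibbs-Bogoliubov inequality for general gauge glasses with Gaussian disorder on Nishimori line, arXiv preprint (April 2026).
\bibitem{OO2} M. Okuyama and M. Ohzeki, Gibbs--Bogoliubov inequality on the Nishimori line, J. Phys. Soc. Jpn. \textbf{92}, 084002 (2023).
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, Mutual information and minimum mean-square error in Gaussian channels, IEEE Trans. Inf. Theory \textbf{51}, 1261 (2005).
\bibitem{PP} M. Payar\'o and D. P. Palomar, Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels, IEEE Trans. Inf. Theory \textbf{55}, 3613 (2009).
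\bibitem{KM} A. Kireeva and J.-C. Mourrat, Breakdown of a concavity property of mutual information for non-Gaussian channels, arXiv:2304.05129.
\bibitem{LP} M. Laurent and T. Piovesan, Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone, SIAM J. Optim. \textbf{25}, 2461 (2015).
\bibitem{FW} P. E. Frenkel and M. Weiner, On vector configurations that can be realized in the cone of positive matrices, Linear Algebra Appl. \textbf{459}, 465 (2014).
\bibitem{SV} J. Sikora and A. Varvitsiotis, Linear conic formulations for two-party correlations and values of nonlocal games, Math. Program. \textbf{162}, 431 (2017).
\bibitem{MR} L. Man\v{c}inska and D. E. Roberson, Note on the correspondence between quantum correlations and the completely positive semidefinite cone, manuscript (2014).
\bibitem{JNVWY} Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, $\mathrm{MIP}^*=\mathrm{RE}$, arXiv:2001.04383; Commun. ACM \textbf{64}(11), 131 (2021).
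\bibitem{MSZ} A. Mehta, W. Slofstra, and Y. Zhao, Positivity is undecidable in tensor products of free algebras, arXiv:2312.05617.
\bibitem{Diananda} P. H. Diananda, On non-negative forms in real variables some or all of which are non-negative, Proc. Cambridge Philos. Soc. \textbf{58}, 17 (1962).
\bibitem{FGPRT} H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson, and R. R. Thomas, Positive semidefinite rank, Math. Program. \textbf{153}, 133 (2015).
\bibitem{Derrida} B. Derrida, Random-energy model: An exactly solvable model of disordered systems, Phys. Rev. B \textbf{24}, 2613 (1981).
\bibitem{PS} R. T. Powers and E. St{\o}rmer, Free states of the canonical anticommutation relations, Commun. Math. Phys. \textbf{16}, 1 (1970).
\end{thebibliography}

\end{document}
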